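# Minimax-Optimal Safe Reinforcement Learning for Stochastic Reach-Avoid Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in an unknown Markov decision process in which, in every episode, the probability of hitting an unsafe set before the goal must be at most $p$. Let $D$ be the number of state-action pairs, $T$ the maximal episode length, $d$ the safety margin of a given baseline policy, and $\rho$ the unknown largest margin of any policy. We give an algorithm that, with high probability, is safe in all $K$ episodes and has regret $\tilde{\mathcal O}\big(\frac{T}{\rho}\sqrt{pDK}+\frac{TpD}{d\rho}\big)$. The leading term grows with the square root of the number of states, whereas earlier bounds for episode-wise safety grow at least linearly. The algorithm also adapts to the Lagrange multiplier of the safety constraint. We prove a lower bound that matches the result, up to logarithms, jointly in all parameters and for every $K$.

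**Keywords:** safe reinforcement learning, constrained Markov decision processes, reach-avoid problems, minimax regret.

## 1. Introduction

A learner that controls a safety-critical system must be safe while it is still exploring. The usual model for this requirement is the constrained Markov decision process (CMDP) [2]. In a reach-avoid problem the constraint is $p$-safety [3]: the unsafe set may be hit before the goal with probability at most $p$.

Mazumdar, Wisniewski and Bujorianu [1] give two algorithms that are $p$-safe throughout learning. For their main algorithm, ER-pSRL, they state the regret bound $\tilde{\mathcal O}(|\mathcal X|\sqrt{|\mathcal A|T^3K})$, where $\mathcal X$ and $\mathcal A$ are the state and action sets. This paper determines the optimal regret for the problem.

***Related literature:*** Write $\mathsf S,\mathsf A,\mathsf H$ for the numbers of states, actions and steps of a finite-horizon CMDP. Let $\zeta_b$ be the margin of its baseline and $\zeta\ge\zeta_b$ its Slater margin.

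*Linear Programming Approach:* Optimistic linear programs for CMDPs are analysed in [4], and are made safe in every episode in [5, 6]. The best bound of this kind known to us is that of DOPE+ [7],
$$\tilde{\mathcal O}\big(\mathsf H^{5/2}\mathsf S\sqrt{\mathsf AK}/\zeta_b+\mathsf H^5\mathsf S^3\mathsf A/\zeta_b^2\big).$$
These methods, like [1], certify safety through confidence sets for the whole transition kernel. This costs a factor $\sqrt{\mathsf S}$.

*Mixing with a Baseline:* Stradi et al. [8] obtain safety by tossing a coin between an exploratory policy and the baseline. We use their mixing rule, and the identity by which Zuo and Stradi [9] analyse it. The algorithm of [9] allows adversarial losses and several constraints, and has regret
$$\tilde{\mathcal O}\big(\mathsf H^{3}\mathsf S\sqrt{\mathsf AK}/\zeta+\mathsf H^5\mathsf S^3\mathsf A/(\zeta\zeta_b)\big).$$
Its dependence on $K,\zeta,\zeta_b$ is shown there to be optimal. In bandits, [10] relates regret to both the margin and the suboptimality of the known baseline.

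*Lagrangian Approach:* Kitamura et al. [11] bisect over a multiplier, using model-based value estimates, to obtain episode-wise safety in linear CMDPs. Liu, Li and Yang [12] combine a grid of multipliers with the technique of [15]. They output a feasible $\varepsilon$-optimal policy after $\tilde{\mathcal O}(\mathsf{SAH}^5/(\varepsilon\zeta)^2)$ episodes, but do not guarantee that each of these episodes is safe.

*Unconstrained RL:* Our planner adapts three known tools: the total variance argument of [13], the monotone bonus of [14], and the union bound over count profiles of [15].

***Our contributions:*** Our algorithm never uses the estimated model to certify safety. It runs only $\tilde{\mathcal O}(|\mathcal X||\mathcal A|)$ distinct policies and measures the risk of each one while running it. The measurements drive a bisection over the multiplier, and the last policy certified as safe takes over the role of the baseline.

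i) We prove safety in every episode, together with a regret bound whose leading term improves on [1] by the factor $\sqrt{|\mathcal X|T}$ for fixed safety parameters. This term does not involve the baseline, and it adapts to the price of safety in the given instance (Theorems 1 and 2).

ii) For finite-horizon CMDPs with one constraint, we obtain the bound $\tilde{\mathcal O}(\mathsf H^{5/2}\sqrt{\mathsf{SA}K}/\zeta+\mathsf H^4\mathsf{SA}/(\zeta\zeta_b))$. This improves both terms of [7] and of [9] (Corollary 3).

iii) We prove a matching lower bound (Theorem 4). It also shows that the constant hidden in the bound of [1] must depend on the safety parameters.

As in [8, 9], we deploy mixtures of two policies, selected by a coin at the start of the episode. The algorithms of [1, 5, 6, 7] deploy Markov policies. The lower bound covers both kinds.

Section 2 formulates the problem. Section 3 describes the planner, and Section 4 the algorithm and its guarantees. Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the Appendix.

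## 2. Background and Problem Formulation

Let $(\mathcal X,\mathcal A,P,c)$ be a finite MDP with known cost $c$ and unknown kernel $P$. The states are partitioned into a terminal goal set $E$, an unsafe set $U$ that need not be terminal, and a living set $H$. Every episode starts at $x_0\in H$. Write $\tau_E,\tau_U$ for the hitting times, and put $D:=|\mathcal X||\mathcal A|$.

A policy may be randomized and may depend on the history of the episode. Its cost and safety function are
$$V_\pi:=\mathbb E_\pi\Big[\sum_{t<\tau_E}c(X_t,A_t)\Big],\qquad S_\pi:=\mathbb P_\pi[\tau_U<\tau_E].$$
The mixture $\alpha\pi+(1-\alpha)\pi'$ follows $\pi$ for the whole episode with probability $\alpha$, and follows $\pi'$ otherwise. Both $V$ and $S$ are affine under mixing.

**Definition 1 ($p$-safety).** Given $p\in(0,1)$, a policy $\pi$ is *safe* if $S_\pi\le p$.

***The learning problem:*** Before episode $k$, the learner selects a policy $\pi_k$ using the earlier episodes. All of $\pi_1,\dots,\pi_K$ should be safe, and the regret
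$$R(K):=\sum_{k=1}^K(V_{\pi_k}-V^*),\qquad V^*:=\min\{V_\pi:S_\pi\le p\},$$
should be small. We work under the following assumptions.

**Assumption 1.** $|c|\le1$, and a known integer $T$ satisfies $\tau_E\le T$ almost surely under every policy.

This is the bound $T_{\max}$ of [1]. It does not follow from transience alone, so we state it as an assumption. It implies that the transition graph on the reachable non-terminal states has no cycles. The learner does not know this graph.

**Assumption 2.** The learner knows a policy $\pi^s$ and a number $p^s<p$ with $S_{\pi^s}\le p^s$. We put $d:=p-p^s$.

**Definition 2 (Margin and price).** A pair $(m,\Lambda)$ with $0<m\le p$ and $\Lambda\ge0$ is *admissible* if some policy $\pi^\circ$ satisfies
$$S_{\pi^\circ}\le p-m,\qquad V_{\pi^\circ}\le V^*+\Lambda m.$$

The learner knows neither $\pi^\circ$ nor $(m,\Lambda)$. Two admissible pairs are of particular interest.

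- Let $\rho:=p-\min_\pi S_\pi\ge d$ be the Slater margin. Then $(\rho,2T/\rho)$ is admissible.
- The attainable points $(S_\pi,V_\pi)$ form a polygon, so $V^*$ is piecewise linear in $p$. Let $-\lambda^*$ be its left derivative, so that $\lambda^*$ is the largest optimal Lagrange multiplier. Then $(m,\lambda^*)$ is admissible for some $m>0$.

We use two standard inequalities. Consider $n$ i.i.d. variables in $[0,b]$ with mean $\mu$ and variance $v$. Let $\hat\mu$ and $\hat v$ be the mean and variance of their empirical distribution. For $x>0$, Bernstein's inequality and its empirical version [16, Theorem 1] state that
$$\mathbb P\big[\pm(\hat\mu-\mu)>\sqrt{2vx/n}+bx/(3n)\big]\le e^{-x}\quad\text{for each sign},\tag{1}$$
$$\mathbb P\big[|\hat\mu-\mu|>\sqrt{2\hat vx/n}+3bx/n\big]\le3e^{-x}.\tag{2}$$

## 3. Optimistic Lagrangian Planning

This section constructs, for each multiplier $\lambda$, a policy that approximately minimizes $V_\pi+\lambda S_\pi$.

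Fix $\delta\in(0,1)$ and put
$$L:=\log\frac{200DK^2}{d\delta},\qquad\bar\lambda:=\frac{4T}{d}.$$
Let $G$ be the smallest power of two with $G\ge4K/d$. Multipliers are taken from the grid $\{j\bar\lambda/G:0<j<G\}$. It has at most $8K/d$ points, and its mesh is at most $T/K$.

*The flagged MDP.* Attach to each non-terminal state a bit that records whether $U$ has been visited. Replace $E$ by two terminal states $o_0,o_1$, according to the value of this bit. The result is an MDP with at most $2D$ non-terminal state-action pairs $(z,a)$ and with initial state $z_0=(x_0,0)$. Denote its transition laws by $P_{za}$. The probability of ending in $o_1$ is exactly $S_\pi$.

*Epochs.* Suppose $(z,a)$ was visited $n$ times before episode $k$. Put $N_k(z,a):=2^{\lfloor\log_2n\rfloor}$, or $N_k(z,a):=0$ if $n=0$. Let $\hat P_{za}$ be the empirical law of the first $N_k(z,a)$ observed successors. An *epoch* is a maximal run of episodes during which $N_k$ does not change.

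*The recursion.* Given $\lambda$, put $B:=2T+\lambda$, $W(o_0):=T$ and $W(o_1):=T+\lambda$. Set $Q(z,a):=0$ if $N_k(z,a)=0$. Otherwise put $\beta:=3L/N_k(z,a)$ and
$$\begin{aligned}
b_{za}(W)&:=\min_{0<\eta\le1/(2B)}\big\{\eta\operatorname{Var}_{\hat P_{za}}(W)+\beta/\eta\big\},\\
Q(z,a)&:=\max\{0,\;c(z,a)+\hat P_{za}W-b_{za}(W)\}.
\end{aligned}\tag{3}$$
Finally, $W(z):=\min_aQ(z,a)$. The observed transitions form an acyclic graph, so one backward pass solves this recursion.

Denote the solution by $W_{k,\lambda}$, and its greedy policy, with a fixed tie-breaking rule, by $\pi^\lambda$. Both are constant within an epoch. Since $b_{za}\ge0$ and every path has at most $T$ steps, $0\le W_{k,\lambda}\le B$ always holds.

## 4. Bisection $p$-Safe RL (B-pSRL) Algorithm

A *trial* is a policy $\pi^\lambda$ within one epoch, with $\lambda$ in the grid. It carries bounds $\underline s(\lambda)$ and $\overline s(\lambda)$, initially $0$ and $1$. Suppose the trial has just been executed for the $n$-th time, and a fraction $\hat s$ of these executions hit $U$. We then update
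$$r:=\sqrt{2\hat sL/n}+3L/n,\qquad\underline s\leftarrow\max\{\underline s,\hat s-r\},\qquad\overline s\leftarrow\min\{\overline s,\hat s+r\}.\tag{4}$$

The baseline is placed at the top of the range by setting $\pi^{\bar\lambda}:=\pi^s$ and $\overline s(\bar\lambda):=p^s$. It is not a trial, and its bound is never updated.

**Algorithm 1: B-pSRL**

**Input:** $p,\pi^s,p^s,c,T,K,\delta$. For $k=1,\dots,K$:

1. If episode $k$ starts an epoch, discard all trials and set $\lambda_-\leftarrow0$, $\lambda_+\leftarrow\bar\lambda$.
2. If $\lambda_+-\lambda_->\bar\lambda/G$ (*search mode*), set $\lambda\leftarrow(\lambda_-+\lambda_+)/2$. Otherwise set $\lambda\leftarrow\lambda_-$.
3. If $\lambda=0$, set $\alpha\leftarrow0$. Otherwise set
$$\alpha\leftarrow\frac{p-\overline s(\lambda_+)}{\max\{\overline s(\lambda),p\}-\overline s(\lambda_+)}.$$
4. Run $\pi_k:=\alpha\pi^\lambda+(1-\alpha)\pi^{\lambda_+}$ and record the transitions. If the coin selected a trial, update that trial by (4).
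5. In search mode: if $\overline s(\lambda)<p$, set $\lambda_+\leftarrow\lambda$. Otherwise, if $\underline s(\lambda)>p$, set $\lambda_-\leftarrow\lambda$.

The inequality $\overline s(\lambda_+)<p$ always holds, so $\alpha\in[0,1]$. The analysis does not require $S_{\pi^\lambda}$ to be monotone in $\lambda$.

**Theorem 1 (B-pSRL is $p$-safe).** *There is an event $\mathcal E_0$ of probability at least $1-\delta/4$ on which every trial satisfies $\underline s(\lambda)\le S_{\pi^\lambda}\le\overline s(\lambda)$ at all times. On this event, $S_{\pi_k}\le p$ for all $k\le K$.*

**Proof.** Number the executed trials, of which there are at most $K$, in order of first execution. Condition on the history up to the coin that first selects the $i$-th trial, and let $s$ be the safety function of that trial. Given everything that precedes it, each execution of the trial hits $U$ with probability $s$. Padding with independent draws after the last execution therefore gives an i.i.d. Bernoulli$(s)$ sequence.

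Apply (2), where $\hat v\le\hat s$, and take a union bound over $i,n\le K$. The failure probability is at most $3K^2e^{-L}\le\delta/4$. On the complementary event, Step 3 gives $S_{\pi_k}\le\alpha\overline s(\lambda)+(1-\alpha)\overline s(\lambda_+)\le p$. ∎

**Theorem 2 (Regret bound of B-pSRL).** *With probability at least $1-\delta$, all the policies $\pi_k$ are safe and, for every admissible pair $(m,\Lambda)$,*
$$R(K)\le140\,L^2\,(T+\Lambda\sqrt p)\sqrt{DK}+5\cdot10^4\,L^4\,\frac{TpD}{dm}.\tag{5}$$
*In particular,*
$$R(K)=\tilde{\mathcal O}\Big(\frac T\rho\sqrt{p|\mathcal X||\mathcal A|K}+\frac{Tp|\mathcal X||\mathcal A|}{(p-p^s)\rho}\Big).\tag{6}$$

**Remark 1.** Taking $\Lambda=\lambda^*$ gives the leading term $(T+\lambda^*\sqrt p)\sqrt{DK}$, which contains no margin. If some optimal policy has $S_\pi<p$, then $\lambda^*=0$, and this is the unconstrained rate.

The logarithms can be taken independent of $d$. If $K\le1/d$, then trivially $R(K)\le2TK\le2T/d$. Otherwise $L\le\log(200DK^3/\delta)$.

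The theorem extends to additive constraints.

**Corollary 3 (Finite-horizon CMDPs).** *Consider a CMDP with a fixed initial state, unknown step-dependent transitions, and random rewards and constraint costs in $[0,1]$ with unknown laws. Suppose the expected total constraint cost must be at most $C\in(0,\mathsf H)$, and a Markov baseline is known to have constraint cost at most $C-\zeta_b<C$. Then there is an algorithm that, with probability at least $1-\delta$, is feasible in every episode and has regret*
$$\tilde{\mathcal O}\Big(\frac{\mathsf H^2\sqrt{C\,\mathsf{SA}K}}{\zeta}+\frac{\mathsf H^3C\,\mathsf{SA}}{\zeta\zeta_b}\Big).$$

**Proof.** The learner adds the step index and two bits to the state. After step $t$, it overwrites the first bit by a Bernoulli variable whose mean is the observed reward. With probability $1/t$, independently, it overwrites the second bit $f$ by a Bernoulli variable whose mean is the observed constraint cost $g_t$. Both bits start at $0$, and the cost of a state is minus its first bit. The state after step $\mathsf H$ is declared unsafe if $f=1$, and it always leads to the goal.

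Under any policy, $t\,\mathbb Ef_t=(t-1)\mathbb Ef_{t-1}+\mathbb Eg_t$. Hence $S_\pi=\mathbb E\sum_tg_t/\mathsf H$, while $-V_\pi$ is the expected reward. The two problems have the same optimum, because Markov policies are optimal in the CMDP [2]. Now apply (6) with $|\mathcal X|=\mathcal O(\mathsf{SH})$, $T=\mathsf H+1$, and $(p,d,\rho)=(C,\zeta_b,\zeta)/\mathsf H$. ∎

## 5. Lower Bound

We now show that every term of (5) is necessary. Lower bounds in terms of $K$ and the margins were obtained in [8, 9]. The next theorem gives the joint dependence on these and on $T$, $D$, $p$ and $\Lambda$.

**Theorem 4 (Minimax lower bound).** *There is a universal constant $c_0>0$ with the following property. Let $K\ge1$, $|\mathcal A|\ge2$, $|\mathcal X|\ge48$, and*
$$2\log_{|\mathcal A|}|\mathcal X|+6\le T\le|\mathcal X|,\qquad0<d\le m\le p\le\tfrac12,\qquad0\le\Lambda\le2T/m.$$
*For every algorithm there is an instance with these parameters, in which $(m,\Lambda)$ is admissible, such that with probability at least $1/4$ either some $\pi_k$ is unsafe or*
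$$R(K)\ge c_0\min\Big\{TK,\;(T+\Lambda\sqrt p)\sqrt{DK}+\frac{TpD}{dm}\Big\}.\tag{7}$$

Since $R(K)\le2TK$ always holds, Theorems 2 and 4 match up to logarithms. The restrictions $T\le|\mathcal X|$ and $\Lambda\le2T/m$ lose nothing: no state is visited twice, and the costs of two policies differ by at most $2T$.

**Remark 2.** Consider Family 2 in the proof, with $d=m=p$ and $\Lambda=2T/p$. Every living state then has an action that never leads directly to $U$, so the safe-action assumption of [1] holds. For $K=\lceil D/p\rceil$, the lower bound is of order $TK$. Letting $p\to0$ with $|\mathcal X|$, $|\mathcal A|$ and $T$ fixed shows that no safe algorithm has regret $\tilde{\mathcal O}(|\mathcal X|\sqrt{|\mathcal A|T^3K})$ uniformly in $p$.

The ER-pSRL bound must therefore be read with a constant that depends on the safety parameters. Indeed, the last step of its proof absorbs a regularization weight proportional to $1/(p-p^s)$.

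## 6. Conclusion and Future Works

We have determined, up to logarithms, the minimax regret of learning a reach-avoid problem while remaining $p$-safe in every episode. It has three parts, which come from learning the cost, locating the safety boundary, and improving on a poor baseline. The constants have not been optimized, and we make no claim about empirical performance.

Our analysis does not cover transient MDPs with cycles, several simultaneous constraints, or learners restricted to Markov policies. These are natural directions for further work.

## Appendix

For the upper bound we consider only the reachable states of the flagged MDP. We realize the process by drawing in advance an independent list of i.i.d. successors for each pair $(z,a)$. The $i$-th visit to a pair reveals the $i$-th entry of its list.

Put $\ell:=\lfloor\log_2K\rfloor+1$. Then $L\ge5+2\log K\ge\ell$, and $N_k(z,a)$ has at most $\ell$ possible nonzero values.

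Write $\hat v=\operatorname{Var}_{\hat P_{za}}(W)$. The bonus in (3) satisfies
$$\sqrt{\hat v\beta}+B\beta\le b_{za}(W)\le2\sqrt{\hat v\beta}+2B\beta.\tag{8}$$
The lower bound holds because $b_{za}(W)\ge\max\{2\sqrt{\hat v\beta},2B\beta\}$. For the upper bound, take $\eta=\min\{\sqrt{\beta/\hat v},1/(2B)\}$.

Let $W^*_\lambda$ be the optimal value function of the flagged MDP with running cost $c$ and terminal values $T$ at $o_0$ and $T+\lambda$ at $o_1$. It takes values in $[0,B]$, and
$$W^*_\lambda(z_0)=T+\min_\pi(V_\pi+\lambda S_\pi).$$

**Lemma 5 (Optimism).** *On an event $\mathcal E_1$ of probability at least $1-\delta/4$, we have $W_{k,\lambda}\le W^*_\lambda$ for all $k$ and all $\lambda$ in the grid.*

**Proof.** Apply (2) with $x=L$ to the fixed functions $W^*_\lambda$, for every pair, dyadic sample size and grid point. The total failure probability is at most $2D\cdot K\cdot(8K/d)\cdot3e^{-L}\le\delta/4$. On the complementary event, (8) gives
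$$\hat P_{za}W^*_\lambda-b_{za}(W^*_\lambda)\le P_{za}W^*_\lambda.$$

For $\eta\le1/(2B)$, the derivative of $\hat P_{za}W-\eta\operatorname{Var}_{\hat P_{za}}(W)$ with respect to $W(y)$ is $\hat P_{za}(y)[1-2\eta(W(y)-\hat P_{za}W)]$. This is nonnegative when $W$ has values in $[0,B]$. Maximizing over $\eta$ shows that $W\mapsto\hat P_{za}W-b_{za}(W)$ is nondecreasing on such functions.

Since also $c(z,a)+P_{za}W^*_\lambda\ge0$, backward induction gives $Q(z,a)\le c(z,a)+P_{za}W^*_\lambda$. Minimizing over $a$ completes the induction step. ∎

Next we measure the sampling error on the data-dependent functions $W_{k,\lambda}$. Fix a pair, a sample size $N\ge1$ and a function $W$ with values in $[0,B]$, and put $v=\operatorname{Var}_{P_{za}}(W)$. Let $\xi_{za}(W,N)$ be the least $x\ge0$ such that the empirical law of the first $N$ list entries satisfies
$$|(\hat P_{za}-P_{za})W|\le\sqrt{2vx/N}+Bx/N,\qquad\hat v\le2v+B^2x/N.\tag{9}$$

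For fixed $W$ and $N$,
$$\mathbb P[\xi_{za}(W,N)>x]\le3e^{-x}.\tag{10}$$
Indeed, the first inequality in (9) follows from (1) with both signs. For the second, apply (1) to $(W-P_{za}W)^2$. This function has mean $v$, variance at most $B^2v$, and empirical mean at least $\hat v$. Then use $\sqrt{2B^2vx/N}\le v+B^2x/(2N)$.

Define
$$\Xi(z,a):=\max_{k,\lambda}\xi_{za}\big(W_{k,\lambda},N_k(z,a)\big),$$
where terms with $N_k(z,a)=0$ count as zero. The next lemma is a version of the profile argument of [15].

**Lemma 6.** *With probability at least $1-\delta/4$, $\sum_{z,a}\Xi(z,a)\le10DL^2$.*

**Proof.** A *profile* is a deterministic array $(N_k(z,a))_{k,z,a}$ that is nondecreasing in $k$ and has values in $\{0,1,2,4,\dots,2^{\ell-1}\}$. It is determined by the first time, if any, at which each pair reaches each level. Hence there are at most $(K+1)^{2D\ell}\le e^{2DL^2}$ profiles.

Fix a profile, and compute $W_{k,\lambda}$ and $\Xi$ from the lists using its sample sizes. Order the pairs so that the pairs at strict descendants of $z$ come before the pairs at $z$. On the support of $P_{za}$, every $W_{k,\lambda}$ then depends only on lists that precede the list of $(z,a)$. Thus $\Xi(z,a)$ is a function of those lists and its own.

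Conditionally on the preceding lists, (10) and a union bound over $k$ and $\lambda$ give
$$\mathbb P[\Xi(z,a)>x]\le(24K^2/d)\,e^{-x}\le e^{L-x}.$$
The conditional expectation of $e^{\Xi(z,a)/2}$ is therefore at most $2e^{L/2}\le e^L$. By the tower property, $\mathbb E\exp(\frac12\sum\Xi)\le e^{2DL}$.

By Markov's inequality, the probability that some profile violates the claim is at most $\exp(2DL^2+2DL-5DL^2)\le e^{-L}\le\delta/4$. The realized sample sizes form one of these profiles. ∎

For a trial $\pi^\lambda$ at the start of episode $k$, define
$$u(z,a):=\min\Big\{1,\frac{\xi_{za}(W_{k,\lambda},N_k(z,a))+L}{N_k(z,a)}\Big\},\qquad\omega:=\min\Big\{1,\frac Ln\Big\},$$
where $n$ is the number of earlier executions of the trial. Each quantity is $1$ when its denominator is $0$. With $Z_t$ denoting the flagged state, put
$$\bar u:=\mathbb E_{\pi^\lambda}\sum_{t<\tau_E}u(Z_t,A_t),\qquad\theta:=\bar u+\omega.$$
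For the baseline, put $\theta:=0$. Let $\theta_k$ be the average of $\theta$ over the coin of episode $k$. All these quantities are determined by $P$ and the history $\mathcal F_{k-1}$ of the earlier episodes.

**Lemma 7 (Total uncertainty).** *On an event $\mathcal E_2$ of probability at least $1-\delta/2$, $\sum_k\theta_k\le20DL^4$.*

**Proof.** Let $Y_k$ be the realized value of $\omega+\sum_tu(Z_t,A_t)$ for the trial executed in episode $k$, with $Y_k=0$ if the baseline is executed. No state is visited twice in an episode, so $0\le Y_k\le2D$. Moreover, $\mathbb E[Y_k\mid\mathcal F_{k-1}]=\theta_k$.

A pair is visited at most once while $N_k=0$, and at most $2^j$ times while $N_k=2^j$. On the event of Lemma 6, the $u$-terms therefore sum to at most
$$\sum_{z,a}\big[1+\ell(\Xi(z,a)+L)\big]\le14DL^3\le3DL^4.$$

There are at most $1+2D\ell\le3DL$ epochs, each with at most $\log_2G\le2L$ trials. The $\omega$-terms of one trial sum to at most $1+L(1+\log K)\le L^2$. Altogether, $\sum_kY_k\le9DL^4$.

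Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\theta_j/2-Y_j)/(2D)\big)$ is a supermartingale. Hence $\sum_k\theta_k\le2\sum_kY_k+4DL$, except with probability $e^{-L}\le\delta/4$. ∎

**Lemma 8 (Lagrangian gap).** *Consider a trial $\pi=\pi^\lambda$ at the start of any episode. Put $s:=S_\pi$, $\sigma:=T+\lambda\sqrt s$, and*
$$\Delta:=V_\pi+\lambda s-\min_{\pi'}(V_{\pi'}+\lambda S_{\pi'}).$$
*On $\mathcal E_1$, we have $\Delta\le23\sigma\sqrt{\bar u}+36B\bar u$.*

**Proof.** Write $W=W_{k,\lambda}$. At a state $z$, evaluate $c$, $u$, $P$, $\hat P$ and $v=\operatorname{Var}_P(W)$ at the pair $(z,\pi(z))$. We claim that
$$c+PW-W(z)\le7\sqrt{vu}+11Bu,\tag{11}$$
$$W(z)^2-(PW)^2\le2W(z)+2B\big(\sqrt{2vu}+Bu\big).\tag{12}$$

If $u=1$, both follow from $0\le W\le B$. If $u<1$, then $\beta\le3u$, and (9) gives
$$|(\hat P-P)W|\le\sqrt{2vu}+Bu,\qquad\hat v\le2v+B^2u.$$
By (8), the bonus satisfies $b\le5\sqrt{vu}+10Bu$. Now (11) follows from $W(z)\ge c+\hat PW-b$.

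Inequality (12) is trivial if $W(z)=0$. Otherwise $W(z)-PW\le1+(\hat P-P)W$, and (12) follows from $x^2-y^2\le2x(x-y)$.

Let $\Sigma:=\mathbb E_\pi\sum_{t<\tau_E}v(Z_t)$. Telescoping $W^2$ along the trajectory, and then applying (12) and the Cauchy–Schwarz inequality, gives
$$\Sigma\le\mathbb E_\pi W(Z_{\tau_E})^2+2\,\mathbb E_\pi\sum_{t<\tau_E}W(Z_t)+2B\sqrt{2\Sigma\bar u}+2B^2\bar u.$$

The first term equals $T^2+2T\lambda s+\lambda^2s$. By Lemma 5,
$$W(z)\le W^*_\lambda(z)\le2T+\lambda\,\mathbb P_\pi[\text{end in }o_1\mid\text{start at }z].$$
By the Markov property, the second term is therefore at most $2T(2T+\lambda s)$. These two terms sum to at most $5\sigma^2$. The third term is at most $\Sigma/2+4B^2\bar u$. Consequently,
$$\Sigma\le10\sigma^2+12B^2\bar u.$$

Finally, Lemma 5, telescoping of $W$, and (11) give
$$\Delta\le T+V_\pi+\lambda s-W(z_0)=\mathbb E_\pi\sum_{t<\tau_E}(c+PW-W)(Z_t)\le7\sqrt{\Sigma\bar u}+11B\bar u.$$
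Substituting the bound on $\Sigma$ proves the lemma. ∎

***Proof of Theorem 2:*** Work on $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-\delta$. Safety follows from Theorem 1. Fix an admissible pair $(m,\Lambda)$, and define
$$\nu(\lambda):=\max\{\lambda-\Lambda,0\},\qquad\mu(\lambda):=\lambda-\frac{m}{2p}\nu(\lambda).$$
Since $m\le p$, the function $\mu$ is nondecreasing and 1-Lipschitz, and $\lambda/2\le\mu(\lambda)\le\lambda$.

*Step 1: a single policy.* Consider a trial $\pi^\lambda$ at the start of an episode. Let $s$ be its safety function and $w:=\overline s(\lambda)-\underline s(\lambda)$ its width.

If $n\ge1$, then on $\mathcal E_0$ we have $\hat s\le s+r\le s+\hat s/2+4L/n$. Thus $\hat s\le2s+8L/n$, and $r\le2\sqrt{sL/n}+7L/n$. Since also $w\le1$, in all cases $w\le4\sqrt{s\omega}+14\omega$. Together with Lemma 8, this gives
$$\Delta+2\lambda w\le31(T+\lambda\sqrt s)\sqrt\theta+64B\theta.\tag{13}$$

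Comparing with an optimal policy if $\lambda\le\Lambda$, and with $\pi^\circ$ otherwise, shows that $\min_\pi(V_\pi+\lambda S_\pi)\le V^*+\lambda p-\nu m$. Therefore
$$\begin{aligned}
V_{\pi^\lambda}-V^*&\le\Delta+\lambda(p-s)-\nu m\\
&\le\Delta+\mu(\lambda)(p-s)-\frac{\nu ms}{2p}\\
&\le\Delta+\lambda w+\mu(\lambda)(p-\overline s(\lambda))-\frac{\nu ms}{2p}.
\end{aligned}$$

The negative term absorbs the contribution of large multipliers to (13). Specifically, we use
$$\lambda\le\Lambda+\nu,\qquad31\sqrt{s\theta}\le\frac{ms}{2p}+\frac{481p\theta}{m},\qquad\nu\le\frac{4T}d,\qquad B\le\frac{6T}d.$$
The result is
$$V_{\pi^\lambda}-V^*\le\mu(\lambda)(p-\overline s(\lambda))-\lambda w+\varepsilon,\tag{14}$$
where
$$\varepsilon:=31(T+\Lambda\sqrt s)\sqrt\theta+2400\frac{Tp}{dm}\theta.$$

Inequality (14) also holds for the baseline, with $w=\varepsilon=0$, because $V_{\pi^s}-V^*\le2T=\bar\lambda d/2\le\mu(\bar\lambda)d$.

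*Step 2: a single episode.* Let $\varepsilon_k$ be the average of $\varepsilon$ over the coin of episode $k$. We claim that
$$V_{\pi_k}-V^*\le\varepsilon_k+T/K.\tag{15}$$

If $\lambda=0$, then $\pi_k=\pi^{\lambda_+}$ with $\lambda_+\le T/K$, and (14) gives the claim.

Otherwise $\overline s(\lambda)\ge p$. In search mode this follows from Step 5 of the algorithm. Outside search mode it holds because $\overline s(\lambda_-)\ge\underline s(\lambda_-)>p$ on $\mathcal E_0$. The choice of $\alpha$ therefore gives
$$(1-\alpha)(p-\overline s(\lambda_+))=\alpha(\overline s(\lambda)-p).$$
Average (14) over the coin, and use this identity and the Lipschitz property of $\mu$. With $w$ the width of the trial $\pi^\lambda$, we obtain
$$V_{\pi_k}-V^*\le\varepsilon_k+\alpha\big[(\lambda_+-\lambda)(\overline s(\lambda)-p)-\lambda w\big].$$

In search mode, $\lambda_+-\lambda\le\lambda$ and $\underline s(\lambda)\le p$, so the bracket is at most $0$. Outside search mode, $\lambda_+-\lambda\le T/K$. This proves (15).

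*Step 3: summation.* The average of $s$ over the coin is $S_{\pi_k}\le p$. By the Cauchy–Schwarz inequality,
$$\varepsilon_k\le31(T+\Lambda\sqrt p)\sqrt{\theta_k}+2400\frac{Tp}{dm}\theta_k.$$
Summing (15) over $k$ and applying Lemma 7 gives
$$R(K)\le T+31(T+\Lambda\sqrt p)\sqrt{20DKL^4}+48000\,\frac{TpD}{dm}L^4,$$
which implies (5). For (6), take $(m,\Lambda)=(\rho,2T/\rho)$ and note that $\rho\le\sqrt p$. ∎

***Proof of Theorem 4:*** We embed bandit problems in a tree, as in [17].

*The instances.* Take a deterministic tree rooted at $x_0$ with $n=\lfloor|\mathcal X|/8\rfloor$ leaves, out-degree at most $|\mathcal A|$, at most $2n$ nodes, and depth at most $\lceil\log_{|\mathcal A|}n\rceil$. Surplus actions at inner nodes duplicate other actions.

At every leaf, one action is the *fallback*, which we call option $0$. The other leaf actions are *arms*, numbered $1,\dots,J$, where $J=n(|\mathcal A|-1)\ge\max\{6,D/32\}$.

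Option $j$ draws two independent bits with means $s_j$ and $y_j$.

- If the first bit is $1$, the process passes through an unsafe state. There are two unsafe states, one for each value of the second bit.
- If the second bit is $1$, the process then crosses a corridor of $h=\lfloor T/2\rfloor$ states, each of cost $g/h$, where $0\le g\le h$.

The process then reaches the goal. All other costs are zero. By the hypotheses, an episode has at most $T$ steps and at most $|\mathcal X|$ states are used. Unused states lead directly to the goal.

A policy induces a distribution $q$ on the options, which does not depend on $(s_j,y_j)$. We have $S_\pi=\sum_jq_js_j$ and $V_\pi=g\sum_jq_jy_j$. Write $q_k$ for the distribution induced by $\pi_k$. The baseline always takes the fallback, and $p^s=p-d$.

Each family below has a reference instance $0$, in which all arms are alike, and instances $i=1,\dots,J$, in which only arm $i$ is changed. The learner receives the same input in all instances of a family.

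*Change of measure.* Stop the interaction at a bounded stopping time. Let $n_i$ be the number of pulls of arm $i$, and suppose $\mathbb E_0\sum_in_i\le\bar n$. Let $\kappa$ be the KL divergence of the reference arm law relative to the changed one, and let $\kappa'$ be their total variation distance.

The total variation distance between the laws of the stopped history in instances $0$ and $i$ is at most $\sqrt{\kappa\,\mathbb E_0n_i/2}$, by the chain rule and Pinsker's inequality [18, Chapters 14–15]. It is also at most $\kappa'\,\mathbb E_0n_i$, by coupling the two runs until they first differ.

Now let $F_1,\dots,F_J$ be events of the stopped history, at most $J/2$ of which can occur together. Averaging over $i$ shows that
$$\bar n\kappa\le J/8\ \text{ or }\ \bar n\kappa'\le J/4\quad\Longrightarrow\quad\mathbb P_i[F_i]\le3/4\ \text{ for some }i\ge1.\tag{16}$$
For Bernoulli laws we use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

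*Family 1: learning the cost.* Let $g=h$, $y_0=1$, and $s_j=0$ for all $j$. Reference arms have $y_j=\frac12+\epsilon$ and the changed arm has $y_i=\frac12$, where $\epsilon=\min\{\frac12,\sqrt{J/(32K)}\}$. Arm $i$ is optimal and has zero risk, so $(m,\Lambda)$ is admissible.

Here $\kappa\le4\epsilon^2$. So (16) applies with $\bar n=K$ and the disjoint events $F_i=\{\sum_kq_{k,i}>K/2\}$. Outside $F_i$ we have $R(K)\ge h\epsilon K/2$, which is of order
$$\Psi_1:=T\min\{K,\sqrt{DK}\}.$$

*Family 2: locating the boundary.* Let $g=\min\{\Lambda m,h\}\ge\Lambda m/6$ and $(s_0,y_0)=(p-m,1)$. All arms have $y_j=0$. Reference arms have $s_j=p+\epsilon$ and the changed arm has $s_i=p$, where $\epsilon=\min\{m,\sqrt{pJ/(16K)}\}$. In instance $i$ we have $V^*=0$, and the baseline shows that $(m,\Lambda)$ is admissible.

Here $\kappa\le2\epsilon^2/p$, so (16) applies with the same $\bar n$ and $F_i$. A safe policy in instance $i$ satisfies $mq_0\ge\epsilon(1-q_0-q_i)$, and hence $q_0\ge\epsilon(1-q_i)/(2m)$. If all policies are safe and $F_i$ fails, then $R(K)\ge g\epsilon K/(4m)$, which is of order
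$$\Psi_2:=\Lambda\min\{mK,\sqrt{pDK}\}.$$

*Family 3: improving on the baseline.* Let $g=h$ and $(s_0,y_0)=(p-d,1)$. All arms have $y_j=0$. Reference arms have $s_j=p+m$ and the changed arm has $s_i=p-m$. Arm $i$ is optimal and has margin $m$, so $V^*=0$ and $(m,\Lambda)$ is admissible.

Put $K':=\min\{K,\lceil pJ/(256dm)\rceil\}$. Let $k^*$ be the first $k$ with $1-q_{k,0}>2(d/m)q_{k,0}$, or $\infty$ if there is none. Stop when the policy for episode $\min\{k^*,K'\}$ has been selected, before it is run.

Each completed episode pulls an arm with probability at most $2d/m$, so we may take $\bar n=pJ/(128m^2)$. If $m\le p/2$, then $\kappa\le16m^2/p$. If $m>p/2$, then $\kappa'=2m\le4m^2/p$. In both cases the hypothesis of (16) holds. Take
$$F_i=\big\{k^*\le K',\ q_{k^*,i}>(1-q_{k^*,0})/4\big\}.$$
At most $3\le J/2$ of these events can occur together.

In instance $i$, safety means $2q_i\ge1-q_0-(d/m)q_0$. At $k^*$, the right-hand side exceeds $(1-q_0)/2$. So if all policies are safe and $F_i$ fails, then $k^*>K'$. In that case $q_{k,0}\ge1/3$ for all $k\le K'$. Hence $R(K)\ge hK'/3$, which is of order at least
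$$\Psi_3:=T\min\{K,\,pD/(dm)\}.$$

*Conclusion.* Choose the family with the largest $\Psi_j$, and within it the instance given by (16). If $K\le pD/(dm)$, then $\Psi_3=TK$. Otherwise $K>pD/m^2\ge D$, so each of the three minima is attained by its second argument. The largest $\Psi_j$ is then at least one third of the sum in (7). ∎
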